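# A Tight Hardness Factor of 2 for the Min-Max K-vehicles Postman Problem on Directed and Eulerian Windy Graphs

Claude

*Autonomous unpublished manuscript*

### Abstract

In the Min-Max $K$-vehicles Windy Rural Postman Problem, $K$ tours from a depot must cover the required edges of a graph with direction-dependent costs, and the longest tour must be as short as possible. We study the cases in which all edges are required and the graph is directed or Eulerian, with $K$ part of the input. Splitting a single tour gives the approximation ratio $2-1/K$ in both cases. We prove that achieving the ratio $2-\varepsilon$ is NP-hard for every $\varepsilon>0$. This holds on Eulerian digraphs with unit costs, even if $(1+\delta)K$ vehicles may be used, where $\delta>0$ depends on $\varepsilon$. The proof shows that, unless P = NP, no constant ratio is possible for decomposing an acyclic integer flow into unit paths of minimum maximum length. We also consider the lower bound that combines all facets of the associated polyhedron, the max-length inequalities and column generation, without branching or symmetry breaking. In the same two cases, its worst-case ratio is exactly 2.

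**Keywords:** Windy Postman Problem, Directed Postman Problem, min-max objective, hardness of approximation, flow decomposition, multivehicle.

## 1 Introduction

In a windy graph, the cost of an edge depends on the direction in which it is traversed. The Windy Rural Postman Problem (WRPP) asks for a cheapest closed walk containing a given set of required edges. When all edges are required, two classical asymmetric cases are solvable in polynomial time: directed graphs (Edmonds and Johnson [7]) and Eulerian windy graphs (Win [13]).

With several vehicles, the work must also be shared. Frederickson, Hecht and Kim [9] proposed minimizing the longest of $K$ tours. For the undirected postman problem, they obtained the ratio $2-1/K$ by cutting an optimal tour into $K$ pieces and joining each piece to the depot. Benavent, Corberán, Plana and Sanchis [3] introduced the windy rural version, the MM K-WRPP. In [4] they strengthened its formulation with new facets and with max-length inequalities, which are computed from single-vehicle optima. A branch-price-and-cut algorithm is given in [2]. These methods raise a basic question: if one vehicle can be routed optimally, how well can a fleet be balanced?

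The closest hardness results concern paths. Dokka and Goerigk [6] ruled out a constant ratio for the multi-level bottleneck assignment problem by accumulating a gap over successive layers, an idea that we also use. Bhaskar et al. [5] transferred their result to min-max disjoint paths in acyclic digraphs. With a long access road added, such instances yield a factor $2-\varepsilon$ for the *rural* problem. However, they rely on arcs that no path has to use. In a postman problem, these arcs would need further vehicles, which could relieve the overloaded ones wherever they meet. When every arc must be used exactly once, the path problem becomes that of decomposing a given flow, which Pieńkosz and Kołtyś [10] showed to be strongly NP-hard. We know of no earlier result excluding a constant ratio for it.

In this work we prove that, unless P = NP, the best constant ratio for the min-max postman problem on directed graphs and on Eulerian windy graphs is exactly 2, when $K$ is part of the input. The hard instances are Eulerian digraphs with unit costs, where any Euler tour is optimal for one vehicle.

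Section 2 contains the notation. In Section 3 we adapt tour splitting to windy costs. The hardness of flow decomposition is proved in Section 4, and the main theorem in Section 5. In Section 6 we use the same instances to find the worst-case ratio of the polyhedral lower bounds. Section 7 lists the cases that we do not settle.

## 2 The problem and some notation

Let $G=(V,E)$ be a connected graph with depot $1\in V$ and required edges $E_R\subseteq E$. Each edge has two *traversals* $(i,j)$ and $(j,i)$, whose costs $c_{ij}$ and $c_{ji}$ are nonnegative rationals or $\infty$. A *tour* is a closed walk from the depot, possibly empty. A solution consists of $K$ tours that together traverse all required edges. We denote by $z^*$ the minimum possible cost of the longest tour, and assume that it is finite.

A *postman instance* has $E_R=E$. It is *directed* if every edge has a traversal of infinite cost, and *Eulerian* if all degrees in $G$ are even. For a postman instance, consider the polyhedron

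$$x_{ij}+x_{ji}\ge 1\quad \forall (i,j)\in E,\qquad \sum_{j:(i,j)\in E}(x_{ij}-x_{ji})=0\quad\forall i\in V,\qquad x\ge 0, \tag{1}$$

where variables of infinite cost are fixed to zero. Its integer points correspond to the single tours that cover $E$. It is integral for directed instances [7] and for Eulerian instances [13]. Forbidding further traversals defines a face, so it preserves integrality. Hence, in both cases, a cheapest single tour avoiding any given traversals can be found in polynomial time, if one exists.

Let $l_{uv}$ be the cost of a shortest path from $u$ to $v$. The cheapest tour containing the traversal $(i,j)$ has cost

$$\rho_{ij}=l_{1i}+c_{ij}+l_{j1}.$$

## 3 Tour splitting on windy graphs

The method in this section is that of Frederickson, Hecht and Kim [9]. We check that asymmetric costs cause no further loss.

**Theorem 1** *Let $W$ be a tour of cost $L$ all of whose traversals satisfy $\rho_{ij}\le\rho$. Then $K$ tours covering the edges of $W$, each of cost at most $L/K+(1-1/K)\rho$, can be found in polynomial time.*

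**Proof:** If $L\le\rho$, the tour $W$ suffices. Otherwise let $\theta=(L-\rho)/K$. Write $W=(v_0,\dots,v_m)$, let $\sigma_i$ be the cost of its first $i$ traversals, and put

$$f_i=\sigma_i+l_{v_i1},\qquad h_i=\sigma_i-l_{1v_i}.$$

For $i\le j$, the tour that goes to $v_i$ by a shortest path, follows $W$ to $v_j$ and returns by a shortest path costs $f_j-h_i$. In particular, $f_{i+1}-h_i\le\rho$.

Let $i_0=0$. For $k=1,\dots,K$, let $i_k$ be the largest index with $f_{i_k}\le\rho+k\theta$. Since $f_0=0$ and $f_m=L$, these indices exist and $i_K=m$. Vehicle $k$ takes the part of $W$ between positions $i_{k-1}$ and $i_k$, and stays at the depot if this part is empty.

We have $h_0=0$. If $k\ge1$ and $i_k<m$, then $h_{i_k}\ge f_{i_k+1}-\rho>k\theta$. Therefore every tour costs at most $\rho+\theta$. ♦

**Theorem 2** *Consider a class of instances whose single-vehicle problem can be approximated within $\alpha$ in polynomial time, also after forbidding traversals. On this class, the MM K-WRPP can be approximated within $\alpha+1-1/K$. In particular, the ratio is $2-1/K$ for directed and for Eulerian postman instances.*

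**Proof:** For each of the at most $2|E|$ finite values $\rho$ taken by the $\rho_{ij}$, forbid the traversals with $\rho_{ij}>\rho$. If a single tour covering $E_R$ still exists, compute an $\alpha$-approximate one and apply Theorem 1. Return the best solution found.

Let $\rho$ be the largest $\rho_{ij}$ among the traversals of an optimal solution. Then $\rho\le z^*$, and the concatenation of the optimal tours is allowed for this value. Thus $L\le\alpha Kz^*$, and the bound follows. ♦

For general windy postman instances, Raghavachari and Veerasamy [11] give $\alpha=3/2$, and forbidden traversals can be modeled by sufficiently large costs. Theorem 2 then gives the ratio $5/2-1/K$.

## 4 Decomposing a flow into short paths

A *network* is an acyclic digraph, possibly with parallel arcs, that has a source $s$, a sink $t$ and arc *weights* in $\{0,1\}$. Every vertex other than $s$ and $t$ has two entering and two leaving arcs. Unless other endpoints are given, a *path* goes from $s$ to $t$.

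The *width* of a network is the number of arcs leaving $s$, which equals the number entering $t$. Its *depth* is the largest number of arcs in a path. A *decomposition* is a partition of the arcs into paths. A *fractional decomposition* assigns nonnegative multipliers to paths so that the total on every arc is 1.

**Note 1** Suppose that a family of paths with multipliers puts a load of at most 1 on each arc. The unused capacities form an acyclic flow from $s$ to $t$, which is a nonnegative combination of paths. Hence the family extends to a fractional decomposition. In the same way, any family of arc-disjoint paths extends to a decomposition.

We first build a test network. For a satisfiable formula, certain designated paths cross it without gaining weight, and all other paths are light. For an unsatisfiable formula, almost every designated path gains weight, unless correspondingly many other paths become heavy. We then apply tests repeatedly to all paths, including those created by earlier tests.

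### 4.1 Conflict systems

We use the Label Cover theorem, a consequence of the PCP theorem [1] and parallel repetition [12], in its bounded-degree form (see [8]).

*For every $\eta>0$ there are constants $q\ge2$, $q'$ and $\Delta$, and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to the following data:*

- *a simple bipartite graph on $U\cup U'$ of maximum degree at most $\Delta$, in which all vertices of $U$ have the same positive degree;*
- *a map $\pi_{uv}:\{1,\dots,q\}\to\{1,\dots,q'\}$ for each edge $uv$, where $u\in U$ and $v\in U'$.*

*If $\varphi$ is satisfiable, there are labels $a_u$, $a_v$ with $\pi_{uv}(a_u)=a_v$ on all edges. Otherwise, every choice of labels satisfies at most a fraction $\eta$ of these equations.*

For distinct $u,u'\in U$, we say that the pairs $(u,a)$ and $(u',a')$ form a *conflict* if $\pi_{uv}(a)\ne\pi_{u'v}(a')$ for some common neighbor $v$. Each pair belongs to at most $d=\Delta^2q$ conflicts. A labeling of a subset of $U$ is *consistent* if it contains no conflict.

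A consistent labeling of $S\subseteq U$ extends to labels that satisfy all edges incident with $S$. Therefore, with $n=|U|$:

- if $\varphi$ is satisfiable, all of $U$ can be labeled consistently;
- otherwise, at most $\eta n$ elements of $U$ can be labeled consistently.

### 4.2 The test network

Fix an integer $g\ge1$. Color the conflicts greedily with $2d-1$ ordered colors, so that conflicts sharing a pair $(u,a)$ have different colors. The *test network* $T$ has three kinds of parts.

- **Lines.** For each conflict $\{(u,a),(u',a')\}$ there is a path $s,\xi_1,\dots,\xi_{2g},t$, called a *line*. Its inner vertices are new and are called *crossings*. Those of odd index are assigned to $(u,a)$, and those of even index to $(u',a')$.

- **Selectors.** For each $u\in U$ there is a directed chain of new vertices $u_1,\dots,u_{q-1}$, each of which receives an arc from $s$. The vertex $u_1$ receives a second arc from $s$, called the *entry* of $u$.

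- **Tracks.** For each pair $(u,a)$, list its crossings as $\xi^1,\dots,\xi^m$, in order of color and, within a line, in order of index. The *track* of $(u,a)$ starts at $u_{\min\{a,q-1\}}$ and continues through
$$r_0,\ \xi^1,\ r_1,\ \xi^2,\ \dots,\ \xi^m,\ r_m,\ t.$$
The $r_i$ are new vertices, called *relays*. Each relay has one additional arc from $s$, and one additional arc to $t$, called its *exit*.

Line arcs and exits have weight 1. All other arcs have weight 0. A path that begins with an entry is an *entry path*.

**Theorem 3** *$T$ is a network of depth at most $q+8gd$ and width at most $2q(1+gd)n$, and it has the following properties.*

1. *If $\varphi$ is satisfiable, $T$ has a decomposition in which the entry paths have weight 0 and all other paths have weight at most 3.*
2. *For every $\varphi$, $T$ has a fractional decomposition with the same weight bounds.*
3. *Suppose that $\varphi$ is unsatisfiable. Given a decomposition of $T$, let $Z$ be the number of its entry paths of weight 0, and let $O$ be the number of its paths that are entire lines. Then $Z\le\eta n+O$.*

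**Proof:** All inner vertices have two entering and two leaving arcs. Order them as follows: first the selector vertices, along their chains; then the initial relay of each track; then the crossings, by color and index, each followed by the next relay on its track. Every arc between inner vertices goes forward, so $T$ is acyclic.

Along a path, the pair (color, index) of the crossings increases strictly. A path thus contains at most $q-1$ selector vertices, at most $2g(2d-1)$ crossings, and at most one more relay than crossings. This gives the depth bound.

Let $M\le nqd/2$ be the number of conflicts. There are $nq$ arcs from $s$ to selectors, $nq+2gM$ to relays, and $M$ to crossings. This gives the width bound.

For properties 1 and 2 we use two kinds of paths. Let $Q(u,a)$ be the entry path of weight 0 that follows the selector of $u$ and then the whole track of $(u,a)$.

Next, take a line and one of the two tracks that it meets. Cut the line at its $g$ crossings with this track, which gives $g+1$ pieces of at most two arcs each. If a piece starts at a crossing, extend it backwards through the preceding relay directly to $s$. If it ends at a crossing, extend it through the following relay and its exit to $t$. The resulting paths have weight at most 3 and use each arc of the line once. We call them the *cover of the line by the track*.

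Outside the line, a cover uses four arcs for each of these crossings: the two adjacent track arcs, the arc from $s$ to the preceding relay, and the exit of the following relay. These sets of four arcs are disjoint for distinct crossings of $T$.

*Property 1.* Take a consistent labeling $(a_u)$ of $U$ and the paths $Q(u,a_u)$. By consistency, each line meets a track that none of these paths uses. Add the cover of the line by one such track. All chosen paths are arc-disjoint, and they use every entry and every line arc. Complete them by Note 1. The only arc of positive weight that an additional path can contain is an exit, which ends the path. Hence its weight is at most 1.

*Property 2.* Give multiplier $1/q$ to every $Q(u,a)$, and multiplier $1/2$ to each path in each of the two covers of every line. Entries and line arcs have load 1. Track arcs have load at most $1/q+1/2\le1$, and all other arcs have load at most 1. Complete the family by Note 1 as before.

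*Property 3.* An entry path of weight 0 uses no line arc and no exit, so it equals $Q(u,a_u)$ for some label $a_u$. This labels $Z$ elements of $U$.

Suppose that two of these labeled elements are in conflict. At every crossing of the corresponding line, both track arcs are taken by one of their two entry paths. The path that starts on this line is therefore forced to follow it to $t$. Hence the labeling contains at most $O$ conflicts. Deleting one element from each leaves a consistent labeling, so $Z-O\le\eta n$. ♦

### 4.3 Repeating the test

**Theorem 4** *For every integer $g\ge1$ there are an integer $D$, a constant $p>0$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a network of depth at most $D$ with the following properties, where $K$ is its width.*

1. *If $\varphi$ is satisfiable, there is a decomposition into paths of weight at most 3.*
2. *For every $\varphi$, there is a fractional decomposition into paths of weight at most 3.*
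3. *If $\varphi$ is unsatisfiable, every decomposition has at least $pK$ paths of weight at least $g$.*

*Consequently, unless P = NP, the minimum over all decompositions of the largest path weight cannot be approximated within any constant factor in polynomial time.*

**Proof:** For $j=0,\dots,g$ we build a network $N_j$ of width $K_j$ and depth at most $D_j$. It satisfies properties 1 and 2, and property 3 with "at least $p_jK_j$ paths of weight at least $j$". The constants $D_j$ and $p_j>0$ do not depend on $\varphi$. The network $N_0$ is a single arc of weight 0, with $D_0=p_0=1$.

Given $N_j$ with $j<g$, build the test network $T$ for $\varphi$ with $\eta=p_j/2$, and let $U,n,q,d$ be its parameters. Take a copy $N_j^u$ of $N_j$ for each $u\in U$, and a copy $T^\omega$ of $T$ for each of the $K_j$ arcs $\omega$ that enter the sink of $N_j$.

For every $u$ and $\omega$, delete the entry of $u$ in $T^\omega$, and redirect the copy of $\omega$ in $N_j^u$ to the head of that entry. Delete the sinks of the copies $N_j^u$, which are now isolated. Identify all sources, and identify all remaining sinks. The result is a network $N_{j+1}$ of depth at most $D_{j+1}=D_j+q+8gd$, and

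$$K_{j+1}\le 2q(1+gd)\,nK_j. \tag{2}$$

A path of $N_{j+1}$ either lies in one test and is not an entry path, or consists of a path of some $N_j^u$ continued by an entry path of one test. Thus a decomposition of $N_{j+1}$ is the same as a choice of decompositions of all the copies, joined at the redirected arcs. Fractional decompositions of the copies can also be joined, by multiplying the multipliers of the two parts, because each side puts total load 1 on the joining arc.

In parts 1 and 2 of Theorem 3, entry paths add no weight. Properties 1 and 2 therefore pass from $N_j$ to $N_{j+1}$.

Now let $\varphi$ be unsatisfiable, and consider any decomposition of $N_{j+1}$. Let $H_\omega$ be the number of paths that arrive at $T^\omega$ from the copies of $N_j$ with weight at least $j$. By induction,

$$\sum_\omega H_\omega\ge p_j\,nK_j.$$

Let $Z_\omega$ and $O_\omega$ be the numbers defined in Theorem 3 for $T^\omega$. At least $H_\omega-Z_\omega$ of these arriving paths gain weight in the test. The $O_\omega$ entire lines are further paths, each of weight $2g+1\ge j+1$. Hence the number of paths of weight at least $j+1$ is at least

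$$\sum_\omega (H_\omega-Z_\omega+O_\omega)\ \ge\ \sum_\omega(H_\omega-\eta n)\ \ge\ \frac{p_j}{2}\,nK_j.$$

By (2), we can take $p_{j+1}=p_j/(4q(1+gd))$.

The required network is $N_g$. There are $g$ steps, and each multiplies the width by a polynomial in the size of $\varphi$. As $N_j$ has at most $D_jK_j$ arcs, the construction takes polynomial time for fixed $g$. The last assertion follows because the gap $g/3$ is arbitrarily large. ♦

## 5 The approximation threshold

We now close the network at the depot and add a long access road to each path. A vehicle that makes two trips pays for the access twice. If every vehicle makes one trip and the formula is unsatisfiable, Theorem 4 forces a heavy path.

**Theorem 5** *For every $\varepsilon>0$ there are $\delta>0$ and positive integers $B<C$, with $C>(2-\varepsilon)B$, for which the following holds. Consider a simple Eulerian digraph with unit costs, in which every vertex other than the depot has total degree 2 or 4, together with an integer $K$. It is NP-hard to distinguish between these cases:*

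*(a) the arcs can be partitioned into $K$ tours, each of cost at most $B$;*

*(b) every family of at most $(1+\delta)K$ tours covering all arcs contains a tour of cost at least $C$.*

*The same holds for the Eulerian windy graph obtained by allowing each arc to be traversed backwards at cost $C$.*

**Proof:** Choose an integer $g>\max\{4,8/\varepsilon\}$. Let $N$ be the network of Theorem 4, with width $K$ and constants $D$ and $p$. Put

$$\Lambda=2D,\qquad B=\Lambda(g+4),\qquad C=2\Lambda g,\qquad \delta=\frac{p}{2D}.$$

Then $B<C$ and $C/B=2-8/(g+4)>2-\varepsilon$.

Replace each arc of weight $w$ by a chain of $2+\Lambda w$ unit arcs, with $\Lambda g$ further unit arcs if it leaves $s$. Identify $s$ and $t$ to form the depot. The resulting digraph is simple and Eulerian, and has the stated degrees. A path of weight $w$ in $N$ becomes a tour whose cost $c$ satisfies

$$\Lambda(g+w)\le c\le\Lambda(g+w+1). \tag{3}$$

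If $\varphi$ is satisfiable, (a) follows from Theorem 4 and (3).

Let $\varphi$ be unsatisfiable. Suppose that $K'\le(1+\delta)K$ nonempty tours, each of cost less than $C$, cover all arcs. In the windy version, none of them can contain a backward traversal. In both versions, each tour is therefore a concatenation of paths of $N$. By (3), it is a single path, of weight less than $g$.

Let $\nu_e\ge1$ be the number of these paths that use the arc $e$ of $N$. The numbers $\nu_e-1$ form a nonnegative flow from $s$ to $t$ of value $K'-K$. In particular, $K'\ge K$. Since $N$ is acyclic and has depth at most $D$,

$$\sum_e(\nu_e-1)\le D(K'-K)\le pK/2.$$

Go through the arcs and, at each one, discard all but one of the remaining paths that use it. At most $pK/2$ paths are discarded. At least $K-pK/2$ arc-disjoint paths of weight less than $g$ are left.

By Note 1, they extend to a decomposition with at most $pK/2$ paths of weight at least $g$. This contradicts Theorem 4, so (b) holds. ♦

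**Theorem 6** *Let $K$ be part of the input. For directed postman instances and for Eulerian windy postman instances, the ratio $2-1/K$ can be achieved in polynomial time. Unless P = NP, no constant ratio smaller than 2 can be achieved for either class.*

**Proof:** The first statement is in Theorem 2. A $(2-\varepsilon)$-approximation would return a solution of value less than $C$ in case (a) of Theorem 5, which is impossible in case (b). ♦

**Note 2** The constant $\delta$ in Theorem 5 must tend to zero with $\varepsilon$. By Theorem 1, a fleet of at least $(1+\delta)K$ vehicles can be given tours of cost at most $\left(1+\frac1{1+\delta}\right)z^*$ on these classes.

**Note 3** In the digraphs of Theorem 5, every directed cycle contains the depot, so every nonnegative integer circulation is a tour. The single-vehicle problem on these digraphs is therefore a minimum cost circulation problem for *every* set of required arcs.

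## 6 The strength of the polyhedral bounds

In the formulation of [3, 4], $x^k_{ij}$ counts the traversals $(i,j)$ made by vehicle $k$, and $y^k_e$ indicates that vehicle $k$ services the required edge $e$. The convex hull of the solutions is denoted by KWRPP$(G)$. Its points satisfy $\sum_k y_e^k=1$, and it includes the solutions in which some vehicles are idle. By a *route* we mean the vector $(x^k,y^k)$ of a tour together with a set of required edges that the tour traverses.

Call $\lambda$ *admissible* if KWRPP$(G)$ contains a point in which each $(x^k,y^k)$ is a convex combination of routes of cost at most $\lambda$. The least admissible value $\lambda^*$ is a lower bound on $z^*$. It dominates the linear programming bound obtained from all inequalities valid for KWRPP$(G)$, whether aggregate, disaggregate or $P$-aggregate. It also dominates the bound from column generation over routes of limited length.

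The max-length inequalities of [4] use an upper bound $ub\ge z^*$. For $F\subseteq E_R$, let $z(F)$ be the minimum cost of a single tour covering $F$, and put $nv(F)=\lceil z(F)/ub\rceil$. For $S\subseteq V\setminus\{1\}$, let $F_S$ be the set of required edges with at least one endpoint in $S$. Let $\partial S$ be the edge cutset of $S$, and let $x^k(\partial S)$ count the traversals of this cutset by vehicle $k$. The inequalities are

$$\sum_{e\in F}y^k_e\le |F|-nv(F)+1 \tag{4}$$

for every vehicle $k$, and

$$\sum_{k\in\Omega}x^k(\partial S)\ge 2\big(nv(F_S)-K+|\Omega|\big) \tag{5}$$

for every set $\Omega$ of vehicles. We do not include branching or symmetry-breaking constraints. The next result needs no complexity assumption.

**Theorem 7** *Every directed or Eulerian postman instance satisfies $z^*\le(2-1/K)\lambda^*$. For every $\varepsilon>0$, each of the two classes contains an instance with an admissible $\lambda$ such that $z^*>(2-\varepsilon)\lambda$. The point showing admissibility can be chosen to satisfy (4) and (5) for every $ub\ge z^*$.*

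**Proof:** Take a point showing that $\lambda^*$ is admissible. The vector $\sum_kx^k$ satisfies (1), costs at most $K\lambda^*$, and uses only traversals with $\rho_{ij}\le\lambda^*$. By the integrality of (1), there is a single tour covering $E$ with the same two properties. Theorem 1 gives the first statement.

For the others, take either version of the instance of Theorem 5 for an unsatisfiable formula, and let $\lambda=B$. Then $z^*\ge C>(2-\varepsilon)\lambda$.

By part 2 of Theorem 4 and (3), there are tours of cost at most $\lambda$, with multipliers, that cover every arc exactly once. The multipliers sum to $K$. Let each tour service all its edges, and give every vehicle this combination divided by $K$. We obtain the point with $y_e^k=1/K$ on all edges, $x^k_{ij}=1/K$ on all forward traversals, and $x^k_{ij}=0$ on all backward traversals.

This point is also the average of the $K$ solutions in which one vehicle performs an Euler tour and the others are idle. Hence it lies in KWRPP$(G)$, and $\lambda$ is admissible.

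Let $ub\ge z^*$, so that $ub\ge\lambda$. Every edge lies on a tour of cost at most $\lambda$, and an Euler tour costs at most $K\lambda$. Thus $nv(F)\le\min\{|F|,K\}$. Inequality (4) follows, because

$$|F|/K\le |F|-\min\{|F|,K\}+1.$$

Now consider the tours of the fractional cover that meet $F_S$. Each enters $S$, and exactly $|\partial S|/2$ arcs enter $S$. Their multipliers therefore sum to at most $|\partial S|/2$. Together they form a circulation of cost at most $\lambda|\partial S|/2$ with value 1 on each arc of $F_S$.

By flow integrality and Note 3, $z(F_S)\le\lambda|\partial S|/2$. As $|\partial S|$ is even, $nv(F_S)\le|\partial S|/2$. Using also $nv(F_S)\le K$, we get

$$\sum_{k\in\Omega}x^k(\partial S)=\frac{|\Omega|}{K}\,|\partial S|\ \ge\ \frac{2|\Omega|}{K}\,nv(F_S)\ \ge\ 2\big(nv(F_S)-K+|\Omega|\big),$$

which is (5). ♦

## 7 Conclusions and future research directions

Unless P = NP, tour splitting achieves the best possible constant ratio for the min-max postman problem on directed graphs and on Eulerian windy graphs. The whole factor 2 comes from sharing the work among the vehicles, since it is already present when an Euler tour solves the single-vehicle problem. On the same classes, a complete description of KWRPP$(G)$, combined with column generation and max-length inequalities, still leaves a worst-case ratio of 2.

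For general windy postman instances, our results only place the threshold between 2 and $5/2$, assuming P ≠ NP. For the rural problem, they place it between 2 and $\alpha+1$, where $\alpha$ is any ratio achievable for one vehicle. It would be interesting to close these gaps. The ratio between the two costs of an edge in our instances is bounded for each $\varepsilon$, but it grows as $\varepsilon$ decreases. The construction therefore gives no lower bound for undirected graphs, and we leave open how the threshold depends on this ratio.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998), 501-555.

[2] E. Benavent, A. Corberán, G. Desaulniers, F. Lessard, I. Plana and J.M. Sanchis, A branch-price-and-cut algorithm for the min-max k-vehicle windy rural postman problem, Networks 63 (2014), 34-45.

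[3] E. Benavent, A. Corberán, I. Plana and J.M. Sanchis, Min-Max K-vehicles Windy Rural Postman Problem, Networks 54 (2009), 216-226.

[4] E. Benavent, A. Corberán, I. Plana and J.M. Sanchis, New facets and an enhanced branch-and-cut for the Min-Max K-vehicles Windy Rural Postman Problem, Networks 58 (2011), 255-272.

[5] U. Bhaskar, K. Eickhoff, L. Kauther, J. Matuschke, B. Peis and L. Vargas Koch, On the approximability of train routing and the min-max disjoint paths problem, Proceedings of the European Symposium on Algorithms, 2025.

[6] T. Dokka and M. Goerigk, Multi-level bottleneck assignment problems: Complexity and sparsity-exploiting formulations, Computers & Operations Research 154 (2023), 106213.

[7] J. Edmonds and E.L. Johnson, Matching, Euler tours and the Chinese postman, Mathematical Programming 5 (1973), 88-124.

[8] U. Feige, A threshold of ln n for approximating set cover, Journal of the ACM 45 (1998), 634-652.

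[9] G. Frederickson, M. Hecht and C. Kim, Approximation algorithms for some routing problems, SIAM Journal on Computing 7 (1978), 178-193.

[10] K. Pieńkosz and K. Kołtyś, Integral flow decomposition with minimum longest path length, European Journal of Operational Research 247 (2015), 414-420.

[11] B. Raghavachari and J. Veerasamy, Approximation algorithms for the asymmetric postman problem, Proceedings of the 10th ACM-SIAM Symposium on Discrete Algorithms, 1999, 734-741.

[12] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998), 763-803.

[13] Z. Win, On the windy postman problem on Eulerian graphs, Mathematical Programming 44 (1989), 97-112.
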